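# A short proof of the hierarchy of language learning from examples and from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Lange and Zilles determined how Gold-style learning compares with learning from restricted superset and disjointness queries, for arbitrary classes of recursively enumerable languages. Their result is a hierarchy of eight inference types, with all separations witnessed by classes of recursive languages.

We give a short, self-contained proof of the whole hierarchy. The passages from text learners to query learners become instances of a single search. Five of the six separations come from two classical examples, and the sixth comes from the arithmetical hierarchy.

The same tools recover the known results on uniformly r.e. classes and answer a question left open by Jain, Lange and Zilles. Over $K$-r.e. hypothesis spaces, a uniformly r.e. class separates superset queries from disjointness queries, but no uniformly r.e. class of recursive languages does.

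*Key words:* Inductive inference, query learning, tell-tale sets, recursion theory

## 1 Introduction

A learner in Gold's model [9] reads examples of a language and may revise its guess, provided that the guesses converge. A learner in Angluin's model [2] questions a teacher and has only one guess. Lange and Zilles [13] found that several versions of these models coincide on indexable classes of recursive languages. Jain, Lange and Zilles [10,11] showed that, on arbitrary classes of recursively enumerable (r.e.) languages, most of these equalities give way to a strict hierarchy. This hierarchy, Theorems 1–9 of [11], is the main result of their paper.

The only earlier proof we know is theirs, which relies on [13] for several of its parts. The proof below includes those parts and simplifies the others in four ways.

- Theorems 3, 8 and 9 of [11] each build a query learner by a separate simulation in stages. Here all three learners search a list for a finite set $D$ and a hypothesis $H$ with $D\subseteq L\subseteq H$, where $L$ is the target.
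- Theorem 1 of [11] builds a language in stages against each disjointness learner. We replace this by a reduction to the fact that the recursive functions cannot be learned from text.
- The separation in Theorem 8 of [11] diagonalizes against oracle machines in Fulk's normal form [7]. We only count quantifiers.
- The separation in Theorem 9 of [11] has its own class and a $\Sigma_3$ procedure in stages. We reuse, with a stronger oracle, the class that gives two of the lower separations.

Much of the material has earlier sources. The finite sets $D$ are Angluin's tell-tales [1]. They were adapted to conservative learning in [12,15] and to r.e. languages by de Jongh and Kanazawa [6]. Gao, Jain and Stephan [8] give closely related work on conservative learning and the oracle $K$. We claim no novelty for characterizing learnability by tell-tales. The query tricks in Lemma 2, the simulations in Theorems 5 and 7, and the use of stabilizing sequences by query learners come from [11,13]. Other debts are noted where they arise.

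## 2 Preliminaries

For recursion theory we refer to Rogers [14]. Words, tuples and finite sets are coded by natural numbers, and functions are identified with their graphs. We write $\subset$ for proper inclusion and $\#$ for incomparability, and put $A\oplus B=\{2x\mid x\in A\}\cup\{2x+1\mid x\in B\}$. As in [11], target languages are non-empty r.e. sets.

For an oracle $X$, let $(\varphi_i^X)$ and $W^X=(W_i^X)$ be the standard numberings of the partial $X$-recursive functions and the $X$-r.e. sets. The superscript $\emptyset$ is omitted. The jump of $X$ is $X'$, and $K=\emptyset'$. By Post's theorem, a set is $X'$-r.e. iff it is $\Sigma_2$ relative to $X$. In particular, $K$-r.e. means $\Sigma_2$ and $K'$-r.e. means $\Sigma_3$. We use the following consequence.

> $(*)$ If $A$ is $X'$-r.e., then there are uniformly $X$-r.e., non-empty initial segments $U_k$ of $\mathbb N$ such that $U_k$ is finite for $k\in A$ and $U_k=\mathbb N$ for $k\notin A$.

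Indeed, write $k\notin A$ as $\forall y\,\exists z\,R(k,y,z)$ with $R$ recursive in $X$, and put $U_k=\{x\mid \forall y<x\ \exists z\,R(k,y,z)\}$.

### 2.1 Gold-style language learning

A *text* $t$ for $L$ is an infinite sequence with range $L$. Its initial segment $(t(0),\dots,t(n))$ is $t_n$, and the range of a finite sequence $\sigma$ is $\mathit{content}(\sigma)$. An *inductive inference machine* (IIM) $M$ maps finite sequences to indices in a hypothesis space $H=(H_e)$.

$M$ learns a class $\mathcal C$ *in the limit* if, on every text for every $L\in\mathcal C$, its outputs converge to an index of $L$. It is *conservative* if, on these texts, it abandons a hypothesis $e$ only after seeing an element outside $H_e$. It learns $\mathcal C$ *behaviorally correctly* [5] if, on each of these texts, almost all its outputs are indices of $L$.

For recursive IIMs and the space $W$, this defines the types $\mathit{LimTxt}$, $\mathit{ConsvTxt}$ and $\mathit{BcTxt}$. Clearly $\mathit{ConsvTxt}\subseteq\mathit{LimTxt}\subseteq\mathit{BcTxt}$. The suffix $[X]$ allows $X$-recursive IIMs and keeps the space $W$. The auxiliary type $\mathit{LimTxt}^X$ has $X$-recursive IIMs and the space $W^X$.

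A sequence $\sigma$ *stabilizes* $M$ on a set $S$ if $\mathit{content}(\sigma)\subseteq S$ and $M(\sigma\tau)=M(\sigma)$ for all finite sequences $\tau$ over $S$. If $M$ is $X$-recursive and $S$ is $X$-r.e., then $X'$ decides this property, uniformly in an index of $S$.

**Lemma 1** (Blum and Blum [4]). *Let $M$ learn $L$ in the limit with respect to $H$.*

1. *Some sequence stabilizes $M$ on $L$.*
2. *If $\sigma$ stabilizes $M$ on $S$ and $\mathit{content}(\sigma)\subseteq L\subseteq S$, then $H_{M(\sigma)}=L$.*

*Proof.* If (1) fails, alternately append the next element of $L$ and a sequence over $L$ that changes the hypothesis. This yields a text for $L$ on which $M$ diverges. For (2), extend $\sigma$ to a text for $L$. On it, $M$ converges to $M(\sigma)$. □

### 2.2 Language learning via queries

A *query learner* is an algorithm that, on each target $L$ in its class, asks finitely many queries and then outputs one hypothesis, which must be an index of $L$. A *superset query* $j$ asks whether $L\subseteq H_j$. A *disjointness query* $j$ asks whether $L\cap H_j=\emptyset$. The answers are 'yes' or 'no', without counterexamples. For $H=W^X$, the resulting types are $\mathit{SupQ}^X$ and $\mathit{DisQ}^X$.

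Every uniformly $X$-r.e. space translates recursively into $W^X$. Hence our types without a superscript are those with subscript 'r.e.' in [11], while $\mathit{SupQ}^K=\mathit{SupQ}_{K\text{-r.e.}}$ and $\mathit{DisQ}^K=\mathit{DisQ}_{K\text{-r.e.}}$.

**Lemma 2.** *With either kind of query over $W^X$, a learner can test membership in the target and simulate the oracle $X'$. With superset queries and an infinite target, it can simulate $X''$.*

*Proof.* To test $w$, ask the disjointness query $\{w\}$ or the superset query $\mathbb N\setminus\{w\}$. To decide whether $k\in X'$, query the $X$-r.e. set that is $\mathbb N$ if $k\in X'$ and empty otherwise. Finally, apply $(*)$ to $A=X''$. An infinite target is contained in $U_k$ iff $k\notin X''$. □

## 3 The hierarchy

On indexable classes, $\mathit{DisQ}=\mathit{LimTxt}$, and the four types $\mathit{BcTxt}$, $\mathit{LimTxt}[K]$, $\mathit{DisQ}^K$ and $\mathit{SupQ}^K$ coincide [13]. On arbitrary classes the relations are as follows.

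**Main Theorem** (Jain, Lange and Zilles [11]).

$$
\left\{\begin{matrix}\mathit{DisQ}\\ \mathit{ConsvTxt}\end{matrix}\right\}
\subset \mathit{LimTxt}\subset
\left\{\begin{matrix}\mathit{BcTxt}\\ \mathit{SupQ}=\mathit{ConsvTxt}[K]\end{matrix}\right\}
\subset \mathit{LimTxt}[K]\subset \mathit{DisQ}^K\subset \mathit{SupQ}^K .
$$

*The two rows within each pair of braces are incomparable. Every separation is witnessed by a class of recursive languages.*

## 4 Learning classes of r.e. languages

We first describe the search on which the inclusions rest. We then treat r.e. and $K$-r.e. hypothesis spaces in turn.

### 4.1 Tell-tale systems

Fix a space $H$. A pair $(D,e)$, with $D$ finite, *brackets* $L$ if $D\subseteq L\subseteq H_e$. A set $P$ of such pairs is a *(tell-tale) system* for $\mathcal C$ over $H$ if, for each $L\in\mathcal C$,

- some pair in $P$ brackets $L$, and
- every pair $(D,e)\in P$ that brackets $L$ satisfies $H_e=L$.

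**Lemma 3.** *If an $X$-recursive IIM $M$ learns $\mathcal C$ in the limit with respect to a uniformly $X$-r.e. space $H$, then $\mathcal C$ has an $X'$-r.e. system over $H$.*

*Proof.* Take all pairs $(\mathit{content}(\sigma),M(\sigma))$ such that $\sigma$ stabilizes $M$ on $H_{M(\sigma)}$. This set is $X'$-r.e. By Lemma 1, each $L\in\mathcal C$ has a stabilizing sequence $\sigma$, and $H_{M(\sigma)}=L$. This gives the first condition. The second is Lemma 1(2). □

**Lemma 4.** *A class with an $X'$-r.e. system over $W^X$ is in $\mathit{SupQ}^X$. A class with a $K'$-r.e. system over $W$ is in $\mathit{DisQ}^K$.*

*Proof.* Using Lemma 2, the learner enumerates the system until it finds a pair $(D,e)$ that brackets the target $L$. It then conjectures the language indexed by $e$. It checks $D\subseteq L$ by membership tests. It checks the upper bound by a superset query in the first case, and by a disjointness query for the $K$-r.e. set $\mathbb N\setminus W_e$ in the second. □

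**Theorem 5.** $\mathit{DisQ}^X\subseteq\mathit{LimTxt}^X\subseteq\mathit{SupQ}^X$ *for every oracle $X$.*

*Proof.* On input $t_n$, simulate a given disjointness learner for $n$ steps. Answer a query $j$ with 'no' iff an element of $\mathit{content}(t_n)$ enters $W_j^X$ within $n$ steps. Output the resulting hypothesis, or $0$ if there is none. The true run is finite, so for all large $n$ the simulation reproduces it. This proves the first inclusion. The second follows from Lemmas 3 and 4. □

### 4.2 Results for uniformly r.e. hypothesis spaces

The one equality in the hierarchy holds because both sides describe the same systems.

**Theorem 6.** $\mathit{SupQ}=\mathit{ConsvTxt}[K]$.

*Proof.* We show that each type consists of the classes having a $K$-r.e. system over $W$.

*Part 1: $\mathit{SupQ}$.* A system yields a learner by Lemma 4. Conversely, let $M$ learn $\mathcal C$ with superset queries. Enumerate all halting runs of $M$, with arbitrary answers. For each run, let $W_e$ be the intersection of its hypothesis with all queried sets answered 'yes'. List $(D,e)$ for every finite $D$ contained in none of the queried sets answered 'no'. This list is $K$-r.e.

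The true run on $L\in\mathcal C$ contributes a pair that brackets $L$: let $D$ consist of one element of $L\setminus W_j$ for each query $j$ answered 'no'. If any listed pair $(D,e)$ brackets $L$, then all answers in its run are true for $L$. The hypothesis of that run is therefore $L$, and so $W_e=L$.

*Part 2: $\mathit{ConsvTxt}[K]$.* Given a conservative $K$-recursive learner $M$ for $\mathcal C$, list all pairs $(\mathit{content}(\sigma),M(\sigma))$. Some pair brackets $L\in\mathcal C$, because $M$ learns $L$. If the pair for $\sigma$ brackets $L$, then $M$ never abandons $M(\sigma)$ on a text for $L$ extending $\sigma$. Hence $W_{M(\sigma)}=L$.

Conversely, given a $K$-r.e. system, start with an index of $\emptyset$. On input $t_n$, keep the current hypothesis if it contains $\mathit{content}(t_n)$. Otherwise enumerate the system for $n$ steps, and switch to the index in the first pair that brackets $\mathit{content}(t_n)$, if there is one. This IIM is $K$-recursive and conservative, and it never returns to an abandoned hypothesis.

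Fix a pair $p$ in the system that brackets the target $L$. For all large $n$, this pair is available. From then on, every hypothesis contains the data, and every switch is to a pair listed no later than $p$. So the IIM converges to the index in a pair that brackets $L$, and this index is correct. □

**Theorem 7.** $\mathit{BcTxt}\subseteq\mathit{LimTxt}[K]$.

*Proof.* Let $M$ be a behaviorally correct learner. Start with $M(t_0)$. On input $t_n$, use $K$ to test whether the current hypothesis and $W_{M(t_n)}$ differ below $n$, and switch to $M(t_n)$ if they do. Once all further outputs of $M$ are correct, a wrong hypothesis is eventually replaced by a correct one, and a correct one is kept. □

The separations use two classical examples. The first is the class $\mathcal R$ of total recursive $\{0,1\}$-valued functions.

**Lemma 8** (Barzdins [3]). $\mathcal R\notin\mathit{BcTxt}$.

*Proof.* Suppose $M$ learns $\mathcal R$, and present functions in the order of their arguments. For every binary string $\tau$, the machine learns $\tau0^\infty$. So a search finds some $k\ge1$ with $(|\tau|+k,0)\in W_{M(\tau0^k)}$. Replace $\tau$ by $\tau0^k1$ and repeat. This computes a member of $\mathcal R$ on which $M$ errs infinitely often. □

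The second is a relativized form of the usual obstacle to conservative learning, cf. [1,12]. Put $N_i=\{i\}\times\mathbb N$ and $N_i^s=\{i\}\times\{0,\dots,s\}$, and let

$$\mathcal C_X=\{N_i\mid i\in\mathbb N\}\cup\{N_i^s\mid\varphi_i^X(i)=s\}.$$

These languages are recursive for every $X$.

**Lemma 9.**

1. *$\mathcal C_X$ can be learned with one guess, using membership tests and the oracle $X'$.*
2. *For every total $X$-recursive $g$, there is an $i$ with $N_i^{g(i)}\in\mathcal C_X$.*
3. *$\mathcal C_X\notin\mathit{ConsvTxt}[X]$.*

*Proof.* (1) Find the $i$ with $(i,0)\in L$, and ask $X'$ whether $\varphi_i^X(i)$ is defined. If it has a value $s$ and $(i,s+1)\notin L$, then $L=N_i^s$. Otherwise $L=N_i$.

(2) Take $i$ with $g=\varphi_i^X$.

(3) Suppose $M$ is a conservative $X$-recursive learner for $\mathcal C_X$. Since it learns $N_i$, an $X$-recursive search finds an $s=g(i)$ such that its hypothesis on $(i,0),\dots,(i,s)$ contains $N_i^{s+1}$. Choose $i$ by (2), and extend this sequence to a text for $N_i^s\in\mathcal C_X$. On that text, $M$ can never abandon its wrong hypothesis. □

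Let $\psi_i$ be the restriction of $\varphi_i$ to the largest initial segment of $\mathbb N$ on which it is defined with values in $\{0,1\}$. The graphs $\psi_i$ are uniformly r.e. and include all members of $\mathcal R$. Each is finite or in $\mathcal R$, and hence recursive.

Like the class in Theorem 1 of [11], the next class combines labelled languages with recognizable finite sets. The new point is that a disjointness learner for it could do without the labels.

**Theorem 10.** $\mathit{DisQ}\mathrel{\#}\mathit{ConsvTxt}$.

*Proof. Part 1.* Lemmas 2 and 9 give $\mathcal C_\emptyset\in\mathit{DisQ}\setminus\mathit{ConsvTxt}$.

*Part 2.* Let

$$\mathcal A=\{\{i\}\times\psi_i\mid\psi_i\neq\emptyset\}\ \cup\ \{\{i\}\times F\mid i\in\mathbb N,\ F\subseteq\mathbb N\times\{0,1\}\text{ finite and not single-valued}\}.$$

A conservative learner reads the label $i$ and conjectures $\{i\}\times\psi_i$ as long as the data are single-valued. After that, it conjectures the set of data seen.

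Suppose $M$ learns $\mathcal A$ with disjointness queries. We show how to learn any $f\in\mathcal R$ with such queries. Simulate $M$ on all the languages $\{i\}\times f$ in parallel, translating a query $S$ into the query $\{w\mid(i,w)\in S\}$ about $f$. Some simulation halts, because $f$ is some $\psi_i$. Take the first that halts. Call its label $i$, whether or not $\psi_i=f$. Let $Y$ be the union of its translated queries answered 'yes', so that $Y\cap f=\emptyset$.

We claim that $(x,1-f(x))\in Y$ for every $x$. Choose a finite $D\subseteq f$ that meets each translated query answered 'no'. If the claim fails at $x$, then $M$ has this same run on $\{i\}\times F$ for every finite $F$ with

$$D\cup\{(x,0),(x,1)\}\subseteq F\subseteq f\cup\{(x,0),(x,1)\}.$$

These are infinitely many members of $\mathcal A$, and one hypothesis cannot be correct for all of them. This proves the claim.

Consequently $f=\{(x,y)\mid y\le1,\ (x,1-y)\in Y\}$, and an r.e. index of this set can be computed from the run. By Theorem 5, $\mathcal R\in\mathit{DisQ}\subseteq\mathit{LimTxt}\subseteq\mathit{BcTxt}$. This contradicts Lemma 8. □

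**Theorem 11.** $\mathit{BcTxt}\mathrel{\#}\mathit{SupQ}$.

*Proof. Part 1.* As observed in [11], $\mathcal R\in\mathit{SupQ}$: search for a $\psi_i$ that contains the target, and conjecture it. By Lemma 8, $\mathcal R\notin\mathit{BcTxt}$.

*Part 2.* Lemma 9 and Theorem 6 give $\mathcal C_K\notin\mathit{SupQ}$. By $(*)$, there are uniformly r.e. sets $U_{i,s}$ that are finite if $\varphi_i^K(i)=s$ and equal to $\mathbb N$ otherwise. On input $t_n$, let $(i,s)$ be the datum with the largest $s$. Conjecture the r.e. set that contains $N_i^s$ and grows to $N_i$ if $n$ appears in $U_{i,s}$.

If the target is finite, then $s$ settles at $\varphi_i^K(i)$, and eventually $n\notin U_{i,s}$. If the target is $N_i$, then $s$ tends to infinity, and eventually $U_{i,s}=\mathbb N$. In both cases almost all conjectures are correct, so $\mathcal C_K\in\mathit{BcTxt}$. □

### 4.3 Results for uniformly K-r.e. hypothesis spaces

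As in [11], the next witness has one language inside each $N_i$. Here its definition does not refer to learners.

**Theorem 12.** $\mathit{LimTxt}[K]\subset\mathit{DisQ}^K$.

*Proof. Part 1.* The inclusion follows from Lemmas 3 and 4.

*Part 2.* Apply $(*)$ with $X=K$ and $A=K''$, and let $\mathcal E$ consist of the languages $E_i=\{i\}\times U_i$. Each is finite or equal to $N_i$, and hence recursive. A $\mathit{DisQ}^K$-learner finds the $i$ with $(i,0)$ in the target and outputs a $K$-r.e. index of $E_i$.

Suppose $\mathcal E\in\mathit{LimTxt}[K]$. By Lemma 3 it has a $K'$-r.e. system $P$ over $W$. Then

$$i\notin K''\iff E_i=N_i\iff\exists(D,e)\in P\ [D\subseteq E_i\text{ and }N_i\subseteq W_e].$$

For the last implication from right to left, note that such a pair brackets $E_i$, so $E_i=W_e\supseteq N_i$. The condition $D\subseteq E_i$ is $\Sigma_2$, and $N_i\subseteq W_e$ is $\Pi_2$. So the complement of $K''$ is $K'$-r.e., a contradiction. □

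**Theorem 13.** $\mathit{DisQ}^K\subset\mathit{SupQ}^K$. *For every infinite r.e. set $Z$, the class $\mathcal D_Z=\{L\oplus Z\mid L\in\mathcal C_{K'}\}$ witnesses the separation.*

*Proof. Part 1.* The inclusion is Theorem 5 with $X=K$.

*Part 2.* The languages in $\mathcal D_Z$ are infinite, so Lemma 2 provides the oracle $K''$. Lemma 9(1) then gives $\mathcal D_Z\in\mathit{SupQ}^K$.

If $\mathcal D_Z\in\mathit{DisQ}^K$, then it has a $\mathit{LimTxt}^K$-learner $M$ by Theorem 5. Given $i$, use $K'$ to find a $\sigma$ that stabilizes $M$ on $N_i\oplus Z$, and a number $g(i)$ with $\mathit{content}(\sigma)\subseteq N_i^{g(i)}\oplus Z$. By Lemma 9(2), the latter language belongs to $\mathcal D_Z$ for some $i$. For this $i$, Lemma 1(2) makes $M(\sigma)$ an index of both $N_i^{g(i)}\oplus Z$ and $N_i\oplus Z$, which is impossible. □

*Proof of the Main Theorem.* The equality and the inclusions follow from the definitions and Theorems 5, 6, 7 and 12. Theorems 10 and 11 give the two incomparabilities. These force the six inclusions next to the braces to be proper. The last two inclusions are proper by Theorems 12 and 13. The witnesses $\mathcal C_\emptyset$, $\mathcal A$, $\mathcal R$, $\mathcal C_K$, $\mathcal E$ and $\mathcal D_{\mathbb N}$ contain only recursive languages. □

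## 5 Discussion

The proof of the hierarchy is complete. Jain, Lange and Zilles also ask which of their separations survive for *uniformly r.e.* classes, that is, classes $\{W_{h(j)}\mid j\in\mathbb N\}$ with $h$ recursive. We recover their two results on this question and settle the remaining case.

The first result is Theorem 11 of [11]. The enumeration in its proof is a pared-down form of the greedy construction given there.

**Theorem 14.** *Each of $\mathit{ConsvTxt}\setminus\mathit{DisQ}$, $\mathit{SupQ}\setminus\mathit{BcTxt}$ and $\mathit{LimTxt}[K]\setminus\mathit{BcTxt}$ contains a uniformly r.e. class of recursive languages.*

*Proof.* The class $\mathcal A$ serves for the first difference. For the other two, let $\mathcal B$ consist of the non-empty functions that are maximal under inclusion in some list $\psi_0,\dots,\psi_n$. It contains $\mathcal R$, so $\mathcal B\notin\mathit{BcTxt}$. For $L\in\mathcal B$, the least $j$ with $L\subseteq\psi_j$ satisfies $\psi_j=L$. Hence $\mathcal B\in\mathit{SupQ}\subseteq\mathit{LimTxt}[K]$.

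To enumerate $\mathcal B$, run through the r.e. set of pairs $(n,\tau)$ such that $\tau$ is a non-empty binary string contained in one of $\psi_0,\dots,\psi_n$. Starting from $\tau$, keep searching for a one-bit extension that is contained in a member of this list, and adopt the first one found. Since the list is finite, the resulting function is contained in one member. No member properly extends it, so it is a maximal member. Conversely, each non-empty maximal member results from any $\tau$ that is contained in it and in no different member, and such a $\tau$ exists. □

Case (1) of the next result is the non-trivial direction of Theorem 10 of [11].

**Theorem 15.** *A uniformly r.e. class $\mathcal C$ belongs to $\mathit{LimTxt}[K]$ if*

1. *$\mathcal C\in\mathit{DisQ}^K$, or*
2. *$\mathcal C\in\mathit{SupQ}^K$ and all its languages are recursive.*

*Proof.* It suffices to find a $K'$-r.e. system $P$ over $W$. To see this, write $(D,e)\in P$ as $\exists u\,\forall v\,R(D,e,u,v)$ with $R$ recursive in $K$. On input $t_n$, output $e$ from the least triple $(D,e,u)\le n$ such that $(D,e)$ brackets $\mathit{content}(t_n)$ and $R(D,e,u,v)$ holds for all $v\le n$. Output $0$ if there is none. If $(D,e)$ brackets the target and $u$ witnesses $(D,e)\in P$, then the triple passes this test for almost all $n$. Every other triple fails for almost all $n$. So this $K$-recursive IIM converges to a correct index.

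Now let $L_j=W_{h(j)}$ enumerate $\mathcal C$.

*Case 1.* Theorem 5 provides a $\mathit{LimTxt}^K$-learner $M$. Take the $K'$-r.e. set of pairs $(\mathit{content}(\sigma),h(j))$ such that $\sigma$ stabilizes $M$ on $L_j$. By Lemma 1, each $L\in\mathcal C$ is bracketed by such a pair, and any such pair bracketing $L$ satisfies $L=W^K_{M(\sigma)}=L_j$.

*Case 2.* Take the pairs $(D,h(j))$ for which there is a $c$ such that $\varphi_c$ is the characteristic function of $L_j$ and

$$\forall k\ \big[(D\subseteq L_k\text{ and no }w\in L_k\text{ has }\varphi_c(w)=0)\ \Rightarrow\ L_j\subseteq L_k\big].$$

Both conditions on $c$ are $\Pi_2$, so this set of pairs is $\Sigma_3$. The displayed condition says that any member of $\mathcal C$ between $D$ and $L_j$ equals $L_j$. It remains to find such a $D\subseteq L_j$ for each $j$. Consider the run of the superset learner on $L_j$, and let $D$ consist of one witness for each answer 'no'. Every language between $D$ and $L_j$ produces the same run, so it equals $L_j$ if it belongs to $\mathcal C$. □

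Whether a uniformly r.e. class can separate $\mathit{SupQ}^K$ from $\mathit{DisQ}^K$ is left open in Section 5 of [11]. By Theorems 12 and 15, such a class must contain a non-recursive language. We obtain one by choosing $Z$ in Theorem 13 suitably.

**Theorem 16.** *There is a uniformly r.e. class in $\mathit{SupQ}^K\setminus\mathit{DisQ}^K$.*

*Proof.* The relation $\varphi_i^{K'}(i)=s$ is $\Sigma_3$. By $(*)$, there are therefore uniformly r.e., non-empty initial segments $U_c$, indexed by triples $c=(i,s,u)$, such that $\varphi_i^{K'}(i)=s$ iff $U_{(i,s,u)}=\mathbb N$ for some $u$. Put

$$Z=\{(c,x)\mid x\in U_c\},\qquad Z_c=Z\cup\{(c,x+1)\mid x\in U_c\},$$

where $c$ ranges over all triples in $Z$ and is fixed in the second part of $Z_c$. The set $Z$ is infinite and r.e. If $U_c=\mathbb N$, then $Z_c=Z$. Otherwise $Z_c\setminus Z$ has exactly one element, whose first coordinate is $c$. The class

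$$\mathcal G=\{N_i\oplus Z\mid i\in\mathbb N\}\cup\{N_i^s\oplus Z_{(i,s,u)}\mid i,s,u\in\mathbb N\}$$

is uniformly r.e., and its members contained in $\mathbb N\oplus Z$ are exactly those of $\mathcal D_Z$. So $\mathcal G\notin\mathit{DisQ}^K$ by Theorem 13.

A $\mathit{SupQ}^K$-learner first asks whether the target is contained in $\mathbb N\oplus Z$. If so, it runs the learner for $\mathcal D_Z$. If not, it uses membership tests and the oracle $K$ to find the target's element outside $\mathbb N\oplus Z$. This element reveals $c=(i,s,u)$, and the target is $N_i^s\oplus Z_c$. □

Thus the top separation of the hierarchy holds for classes of recursive languages and for uniformly r.e. classes, but disappears when both restrictions are imposed.

## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Inform. Control*, 45:117–135, 1980.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

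[3] J. Barzdins. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, Latvian State University, Riga, 210:82–88, 1974.

[4] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Inform. Control*, 28:125–155, 1975.

[5] J. Case, C. Lynes. Machine inductive inference and language identification. In: *Proc. ICALP 1982*, LNCS 140, pp. 107–115, Springer, 1982.

[6] D. de Jongh, M. Kanazawa. Angluin's theorem for indexed families of r.e. sets and applications. In: *Proc. COLT 1996*, pp. 193–204, ACM Press, 1996.

[7] M. Fulk. Prudence and other conditions on formal language learning. *Inform. Comput.*, 85:1–11, 1990.

[8] Z. Gao, S. Jain, F. Stephan. On conservative learning of recursively enumerable languages. In: *Proc. CiE 2013*, LNCS 7921, Springer, 2013.

[9] E. M. Gold. Language identification in the limit. *Inform. Control*, 10:447–474, 1967.

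[10] S. Jain, S. Lange, S. Zilles. Gold-style and query learning under various constraints on the target class. In: *Proc. ALT 2005*, LNAI 3734, pp. 226–240, Springer, 2005.

[11] S. Jain, S. Lange, S. Zilles. A general comparison of language learning from examples and from queries. *Theoret. Comput. Sci.*, 387:51–66, 2007.

[12] S. Lange, T. Zeugmann. Language learning in dependence on the space of hypotheses. In: *Proc. COLT 1993*, pp. 127–136, ACM Press, 1993.

[13] S. Lange, S. Zilles. Relations between Gold-style learning and query learning. *Inform. Comput.*, 203:211–237, 2005.

[14] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.

[15] T. Zeugmann, S. Lange, S. Kapur. Characterizations of monotonic and dual monotonic language learning. *Inform. Comput.*, 120:155–173, 1995.
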